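# Optimal rates of metastability for odd operators and under Wittmann's condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kohlenbach's rate of metastability for the strong convergence theorem of Baillon, Bruck and Reich iterates the counterfunction about $1/\eta(\varepsilon)$ times, where $\eta$ is a modulus of uniform convexity. For nonexpansive mappings satisfying Wittmann's condition we show that this is optimal, up to constants, for every modulus such that $32\eta(s)/s^2$ is nondecreasing and at most $1$. For odd nonexpansive mappings of symmetric convex sets, in contrast, $\exp(o(\log^2(1/\varepsilon)))$ iterations suffice in every uniformly convex space, at the price of a larger auxiliary function. We give matching lower bounds for regular moduli between power type and exponential type. For $\eta(s)=s^2e^{-1/s}/32$, for instance, the optimal number of iterations is $\exp(\Theta(1/\varepsilon))$ under Wittmann's condition and $\exp(\Theta(\log^2(1/\varepsilon)/\log\log(1/\varepsilon)))$ for odd mappings.

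**Keywords:** Odd operators, Wittmann's condition, metastability, lower bounds, uniform convexity, renorming.

**Mathematics Subject Classification (2020):** 47H09; 47J26; 46B20; 03F10

## 1 Introduction

Let $X$ be a real Banach space with a modulus of uniform convexity $\eta$, let $C=-C$ be closed and convex, and let $T:C\to C$ be odd and nonexpansive. By a theorem of Baillon, Bruck and Reich [3], every asymptotically regular orbit of $T$ converges strongly. This applies to all orbits of $T_\lambda:=(1-\lambda)I+\lambda T$, where $\lambda\in(0,1)$ is fixed throughout. Park [11] and Kohlenbach [9] noticed that the convergence proof needs only the condition

$$(W):\quad \forall x,y\in C\ (\|Tx+Ty\|\le\|x+y\|),$$

which is named after Wittmann [13], and that $C$ need not be symmetric.

For $g:\mathbb N\to\mathbb N$ put $\tilde g(n):=n+g(n)$. Call $n$ *$(\varepsilon,g)$-stable* for a sequence $(x_k)$ if $\|x_i-x_j\|<\varepsilon$ for all $i,j\in[n;\tilde g(n)]$. A rate of metastability is a bound on the least such $n$. The rate of [9] is obtained by iterating $\tilde g$, interleaved with a rate of asymptotic regularity. If $\|x\|\le1$ and $\eta(s)/s$ is nondecreasing, there are $\lceil2/\eta(\varepsilon)\rceil$ iterations. Iteration numbers of this kind correspond to the mind changes of a learning procedure (Kohlenbach and Safarik [10]). The rate of [9] also serves as an input to the quantitative ergodic theorem in [6]. We know of no earlier bound with fewer iterations, even for odd $T$.

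We show that oddness and (W), although the known proof treats them alike, lead to very different iteration numbers. Let $g$ be nondecreasing with $g(n)\ge2^n$. Define $N_W(\eta,\varepsilon,g)$ as the least $N$ such that $(T_\lambda^nx)$ has an $(\varepsilon,g)$-stable $n\le\tilde g^{(N)}(0)$ whenever $X$ has modulus $\eta$, $C$ is closed and convex, $T:C\to C$ is nonexpansive and satisfies (W), and $x\in C$ has norm at most $1$. Define $N_{\rm odd}(\eta,\varepsilon,g)$ in the same way for $C=-C$ and odd nonexpansive $T$.

For lower bounds we write moduli as

$$\eta_\mu(s):=s^2\mu(s)/32,\qquad \mu:(0,2]\to(0,1]\text{ nondecreasing}.$$

By Figiel [5], the optimal modulus of any uniformly convex space of dimension at least $2$ is equivalent to one of this form. Theorem 2.7 treats regular $\mu$ that decay faster than all powers but no faster than some $\exp(-s^{-\beta})$. With $\ell:=\log(1/\varepsilon)$, it states that for small $\varepsilon$

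$$\Big\lfloor\frac1{40\eta_\mu(128\varepsilon)}\Big\rfloor\le N_W\le\frac5{\eta_\mu(\varepsilon)},\qquad \log N_{\rm odd}\asymp\frac{\ell^2}{\log(1/\mu^{-1}(\varepsilon))}.$$

Two instances are the following.

| $\mu(s)$ | order of $\log N_W$ | order of $\log N_{\rm odd}$ |
|---|---|---|
| $\exp(-\log^a(2/s))$, $a>1$ | $\ell^a$ | $\ell^{2-1/a}$ |
| $\exp(-s^{-\beta})$, $\beta>0$ | $\varepsilon^{-\beta}$ | $\ell^2/\log\ell$ |

For odd $T$ and an arbitrary modulus, Theorem 2.2 gives a rate $(f\circ\tilde g)^{(N)}(0)$ for nondecreasing $g$, with $f$ independent of $g$ and $\log N=o(\ell^2)$. By the second row of the table, the exponent $2$ cannot be lowered. The function $f$ is large, so the gain over [9] concerns rapidly growing $g$. We claim none for, say, $g(n)=n$.

Several ingredients have precursors. Lemma 2.1 is a form of Bruck's estimate [4, Lemma 1.1]. The upper bound is related to convergence proofs for mappings whose fixed point set has interior points, treated quantitatively by Powell [12]; here oddness provides a substitute for the interior. Orbits which turn through successive coordinate planes come from Genel and Lindenstrauss [7] and Hundal [8]. Linear examples with one coordinate for each time scale were used for ergodic averages by Avigad and Rute [1]. Our main construction, Proposition 2.6, nests spirals of many different sizes in a way that is compatible with oddness.

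## 2 Results

A modulus for $X$ is a function $\eta:(0,2]\to(0,1]$ such that $\|x\|,\|y\|\le1$ and $\|x-y\|\ge s$ imply $\|x+y\|\le2(1-\eta(s))$. A rate of asymptotic regularity for $(x_n)$ is an $\alpha$ with $\|x_{n+1}-x_n\|<s$ for all $n\ge\alpha(s)$. We use two known results.

**(K)** ([9, Theorem 2.2 and Remark 2.3], applied to a single orbit.) Let $T$ satisfy (W), let $\|x\|\le1$ and let $(T^nx)$ have rate $\alpha$. Then there is an $(\varepsilon,g)$-stable number

$$n\le\Phi(\varepsilon,g):=H^{(\lceil2/\delta_0\rceil)}(0),\qquad H(k):=\max\Big\{\tilde g(k),\ \alpha\Big(\frac{\delta_0}{\max\{g(k),1\}}\Big)\Big\}.$$

Here $\delta_0:=\varepsilon\eta(\varepsilon)/2$. If $\eta(s)/s$ is nondecreasing, one may take $\delta_0:=\eta(\varepsilon)$.

**(BB)** ([2].) If $T$ is moreover a nonexpansive selfmapping of a convex set, then $(T_\lambda^nx)$ has the rate $\alpha(s)=\lceil c_\lambda s^{-2}\rceil$, where $c_\lambda$ depends only on $\lambda$.

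Convex combinations and compositions preserve nonexpansivity, oddness and (W).

**Lemma 2.1.** *Let $\delta\in(0,1]$ and $\delta':=\frac\delta4\eta(\frac\delta2)$. Let $\|a\|,\|b\|\le1$, and let $S:[a,b]\to X$ be nonexpansive with $\|Sa-a\|,\|Sb-b\|\le\delta'$. Then $\|Sy-y\|\le\delta$ for all $y\in[a,b]$.*

**Proof:** By symmetry let $y=a+\vartheta(b-a)$ with $\vartheta\le\frac12$. Put $D:=\|b-a\|$ and $r:=\vartheta D\le1$. If $r\le\delta/4$, then $\|Sy-y\|\le2r+\delta'\le\delta$. Otherwise consider the vectors

$$v_1:=\frac{Sy-a}{r+\delta'},\qquad v_2:=\frac{b-Sy}{D-r+\delta'}$$

of the unit ball. We have $b-a=(r+\delta')(v_1+v_2)+(D-2r)v_2$. If $\|v_1-v_2\|\ge\delta/2$, this gives $D\le D+2\delta'-2r\eta(\delta/2)<D$, which is impossible. The vector $v:=(b-a)/(D+2\delta')$ lies in $[v_1,v_2]$, and so

$$\|Sy-y\|=\|r(v_1-v)+\delta'(v_1-2\vartheta v)\|\le\delta/2+2\delta'\le\delta.\qquad\square$$

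**Theorem 2.2.** *Let $X$ have modulus $\eta$, let $C=-C$ be convex and let $T:C\to C$ be odd and nonexpansive. Let $x\in C$ with $\|x\|\le1$, and let $x_n:=T^nx$ have a rate of asymptotic regularity $\alpha$. For $\varepsilon\in(0,1]$ and $s\in(0,\frac18]$ put*

$$L:=1+\Big\lfloor\frac{\log(6/\varepsilon)}{\log(1/(4s))}\Big\rfloor,\qquad N:=\Big\lceil\Big(\frac{25}{\varepsilon s\eta(s)}\Big)^L\Big\rceil,$$

$$\delta:=\frac{\varepsilon^2s\eta(s)}{54},\qquad\delta':=\frac\delta4\eta\Big(\frac\delta2\Big),\qquad f(m):=\max_{i\le m}\big(i+\Phi(\delta',\,k\mapsto k+2i)\big).$$

*Then for every nondecreasing $g$ there is an $(\varepsilon,g)$-stable $n\le(f\circ\tilde g)^{(N)}(0)$. For each $\eta$ one can choose $s=s(\varepsilon)$ so that $\log N=o(\log^2(1/\varepsilon))$ as $\varepsilon\to0$.*

**Proof:** Call $k$ *quiet* if $\|x_{k+i}-x_k\|\le\delta'$ for all $i\le k$. Apply (K) to $k\mapsto k+2m$ and add $m$ to the resulting number. This shows that $[m;f(m)]$ contains a quiet number. Choose quiet numbers $k_0\le f(0)$ and $k_{i+1}\in[\tilde g(k_i);f(\tilde g(k_i))]$, and put $u_i:=x_{k_i}$. Then $k_i\le(f\circ\tilde g)^{(i+1)}(0)$.

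Suppose that none of $k_0,\dots,k_{N-1}$ is stable. For $m\in[k_i;\tilde g(k_i)]$ the mapping $T^{m-k_i}$ moves $u_{i+1}$ by at most $\delta'$, so $\|x_m-u_{i+1}\|\le\|u_i-u_{i+1}\|+\delta'$. Hence

$$\|u_i-u_{i+1}\|\ge\varepsilon/3\qquad(i<N).\tag{1}$$

For $i<j\le l$ the mapping $T^{k_j-k_i}$ sends $u_i$ to $u_j$. It moves $u_l$ and, being odd, also $-u_j$ by at most $\delta'$. Lemma 2.1 gives

$$\|u_j-y\|\le\|u_i-y\|+\delta\qquad(y\in[-u_j,u_l]).\tag{2}$$

*Claim.* Let $r\in[\varepsilon/3,2]$. If $v_0,\dots,v_m$ is a subsequence of $(u_i)$ of diameter at most $r$ with $\|v_i-v_{i+1}\|\ge2sr$ for $i<m$, then $m+1\le25/(\varepsilon s\eta(s))$.

To prove this, put $\vartheta:=r/2$, $a_i:=v_i-\frac{1-\vartheta}{1+\vartheta}v_m$ and $d_i:=\|a_i\|\le2r$. With $y:=(1-\vartheta)v_m-\vartheta v_{i+1}$, inequality (2) reads

$$(1+\vartheta)d_{i+1}\le\|a_i+\vartheta a_{i+1}\|+\delta.\tag{3}$$

In particular $d_{i+1}\le d_i+\delta$. The number $d:=\max\{d_i,d_{i+1}\}$ lies in $[sr,2r]$, so $\|a_i-a_{i+1}\|\ge sd$ and

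$$\|a_i+a_{i+1}\|\le2d(1-\eta(s))\le2d_i+2\delta-2sr\eta(s).$$

Since $\|a_i+\vartheta a_{i+1}\|\le(1-\vartheta)d_i+\vartheta\|a_i+a_{i+1}\|$, (3) yields

$$(1+\vartheta)(d_i-d_{i+1})\ge r^2s\eta(s)-3\delta\ge r^2s\eta(s)/2.$$

Summing over $i$ gives $m\le8/(rs\eta(s))$, and the claim follows.

Now take a block of consecutive $u_i$ of diameter at most $r$. Cut it into subblocks, starting a new one at the first point whose distance from the first point of the current subblock is at least $2sr$. The subblocks have diameter at most $4sr$, and the claim bounds their number. Start with $u_0,\dots,u_N$ and do this successively for $r=2(4s)^l$, $0\le l<L$. We obtain at most $N$ blocks of diameter less than $\varepsilon/3$. By (1) they are singletons, a contradiction.

For fixed $s$ we have $\log N\sim\log^2(1/\varepsilon)/\log(1/(4s))$. Since $s$ can be arbitrarily small, the last assertion follows. $\square$

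We turn to lower bounds. Euclidean and Hilbert norms are denoted by $|\cdot|$. For a function $q$ put

$$\Delta q(z,h):=\tfrac12q(z+h)+\tfrac12q(z-h)-q(z).$$

This is nonnegative if $q$ is convex, and equals $q(h)$ if $q$ is a quadratic form. Moreover,

$$|\cdot|^2\le q\le(1+\sigma^2)|\cdot|^2\quad\text{implies}\quad\Delta q(z,h)\ge|h|^2-\sigma^2|z|^2.\tag{4}$$

Fix a nondecreasing $\mu:(0,2]\to(0,1]$. A *$\mu$-norm* on a Hilbert space is a norm with $|x|^2\le\|x\|^2\le2|x|^2$ and

$$\Delta\|\cdot\|^2(z,h)\ge\mu(s)\big(|h|^2-\tfrac{s^2}{16}|z|^2\big)\qquad\text{for all }z,h\text{ and }s\in(0,2].$$

**Lemma 2.3.** *An $\ell^2$-sum of $\mu$-norms is a $\mu$-norm, and every $\mu$-norm has modulus $\eta_\mu$.*

**Proof:** The defining inequalities are additive. If $\|z\pm h\|\le1$ and $\|2h\|\ge s$, then $|z|\le1$ and $|h|^2\ge s^2/8$. So $2(1-\|z\|)\ge1-\|z\|^2\ge\mu(s)s^2/16$. $\square$

Let $C$ be a compact convex subset of a finite-dimensional normed space and let $\Lambda\ge1$. A *$\Lambda$-chain* on $C$ consists of points $p_0,\dots,p_J\in C$ and vector fields $A_1,\dots,A_J$ on $C$ with the following properties.

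1. $A_j$ is $\Lambda$-Lipschitz and bounded by $\Lambda$, and its flow $U_j(\tau)$, $\tau\ge0$, consists of nonexpansive selfmappings of $C$.
2. The curve $c_j(\tau):=U_j(\tau)p_{j-1}$ satisfies $\|c_j(\tau)-p_j\|\le\Lambda/\tau$.
3. $A_i(c_j(\tau))=0$ for $i<j$ and all $\tau\ge0$.

The next lemma runs through a chain with a single mapping.

**Lemma 2.4.** *Let $\varepsilon\in(0,1]$. Suppose that a $\Lambda$-chain has indices $0=j_0<\dots<j_{4N+1}=J$ with $\|p_{j_l}-p_{j_{l-1}}\|\ge2\varepsilon$. Put $Q:=\lceil2\Lambda^4(10J/\varepsilon)^3/\lambda\rceil$ and $M:=(Q+1)^{4J}$. For every nondecreasing $g$ with $g(n)\ge M(n+1)$ there is a convex combination $T$ of $I$ and mappings $U_j(\tau_0)$ such that no $n\le\tilde g^{(N)}(0)$ is $(\varepsilon,g)$-stable for $x_n:=T_\lambda^np_0$.*

**Proof:** Put $\delta:=\varepsilon/(10J)$, $\tau_1:=\Lambda/\delta$ and $\tau_0:=\delta^2/\Lambda^3$. Consider integers $0=D_0<\dots<D_J$ with $d_j:=D_j-D_{j-1}\ge Q(D_{j-1}+1)$, and let

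$$T:=I+\sum_{j=1}^J\frac{\tau_1}{\lambda\tau_0d_j}\big(U_j(\tau_0)-I\big).$$

The coefficients have sum at most $1$. At a point of $c_j$ the summands with index below $j$ vanish. Since $\|U_j(\tau)y-y-\tau A_j(y)\|\le\Lambda^2\tau^2$ and $\tau_1/d_j\le\tau_0$, we get

$$\|T_\lambda c_j(\tau)-c_j(\tau+\tau_1/d_j)\|\le\frac{2\Lambda^2\tau_0\tau_1}{d_j}+\sum_{i>j}\frac{\Lambda\tau_1}{d_i}\le\frac{4\delta}{d_j}.$$

Also $\|c_j(\tau_1)-p_j\|\le\delta$. As $T_\lambda$ is nonexpansive, the errors add up to $\|x_{D_j}-p_j\|\le5j\delta\le\varepsilon/2$.

It remains to choose the $D_j$. Put $V:=(Q+1)^J$ and

$$m_0:=0,\qquad m_{2i+1}:=V(m_{2i}+1),\qquad m_{2i+2}:=\lfloor\tilde g(m_{2i})/V\rfloor-1.$$

Since $M=V^4$, we have $m_{l+1}\ge V(m_l+1)$ for all $l$. We can therefore take $D_{j_l}:=m_l$, and $d_j:=Q(D_{j-1}+1)$ for the other $j$. Then $\|x_{m_l}-x_{m_{l+1}}\|\ge\varepsilon$ for $l\le4N$.

The interval $[0;g(0)]$ contains $[m_0;m_1]$. If $m_{2i}<n\le m_{2i+2}$, then $[n;\tilde g(n)]$ contains $[m_{2i+2};m_{2i+3}]$, because $m_{2i+3}\le\tilde g(m_{2i})$. So no $n\le m_{4N}$ is stable. Finally $m_{2i+4}\ge V^2(m_{2i+2}+1)\ge\tilde g(m_{2i})$, whence $m_{4N}\ge\tilde g^{(N)}(0)$. $\square$

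**Theorem 2.5.** *Let $\mu:(0,2]\to(0,1]$ be nondecreasing, $\varepsilon\in(0,\frac1{32}]$ and $N:=\lfloor1/(40\eta_\mu(64\varepsilon))\rfloor$. There are a compact convex set $C$ in a finite-dimensional space with a $\mu$-norm, a point $x\in C$ with $\|x\|\le1$, and a number $M$ with the following property. For every nondecreasing $g$ with $g(n)\ge M(n+1)$ there is a nonexpansive $T:C\to C$ satisfying (W) such that $(T_\lambda^nx)$ has no $(\varepsilon,g)$-stable $n\le\tilde g^{(N)}(0)$.*

**Proof:** Put $\sigma:=16\varepsilon$, $\Gamma:=\mu(4\sigma)$ and $n:=4N+1\le1/(4\Gamma\sigma^2)$. On $\mathbb R\times\mathbb R\times\mathbb R^{n+1}$ let

$$\|(t,u,y)\|^2:=t^2+u^2+\Gamma|y|^2+(1-\Gamma)\max\{\sigma^2t^2,|y|^2\}.$$

This is a $\mu$-norm: use (4) for $s\ge4\sigma$, and $\Delta\|\cdot\|^2\ge\Gamma|h|^2$ for $s<4\sigma$. Distances within the hyperplane $t=1$ are Euclidean. With $o:=(1,2,0)$ let

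$$C:=\{x=(1,u,y):|y|\le\sigma,\ |x-o|\le1\}.$$

Put $m:=3n$, $\phi:=\pi/(2m)$ and $J:=nm$. For $j=im+l$ with $0\le i<n$ and $0\le l\le m$, let $p_j:=(1,u_j,y_j)$, where

$$y_j:=\sigma(\cos\phi)^j\big(\cos(l\phi)e_i+\sin(l\phi)e_{i+1}\big),\qquad u_j:=2+\Gamma\sigma\sum_{j<k\le J}|y_k-y_{k-1}|.$$

Since $|y_k-y_{k-1}|\le\sigma\phi$, we have $u_j\in[2,\frac52]$. Thus $p_j\in C$ and $\|p_0\|\le4$. Since $(\cos\phi)^J\ge1-J\phi^2/2\ge\frac12$, we have $\|p_{(i+1)m}-p_{im}\|\ge\sigma/2=8\varepsilon$.

For $l\ge1$ the vector $y_{j-1}-y_j$ is a positive multiple of $\sin(l\phi)e_i-\cos(l\phi)e_{i+1}$. It is orthogonal to $y_j$ and has nonpositive inner product with all later $y_k$. Hence the half-space $\{x:\langle x-p_j,p_{j-1}-p_j\rangle\le0\}$ of the hyperplane contains $o$ and all $p_k$ with $k\ge j$.

Let $S_j$ be the Euclidean projection onto this half-space, followed by the projection onto the cylinder $|y|\le\sigma$. It is nonexpansive and fixes $o$, so it maps $C$ into $C$. The fields $A_j:=S_j-I$ form a $2$-chain with $c_j(\tau)=p_j+e^{-\tau}(p_{j-1}-p_j)$.

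On $C$, the mapping $S_j$ decreases $u$ by at least $\Gamma\sigma$ times the displacement of $y$. For $x,x'\in C$ we have $u,u'\ge1$ and

$$\|x+x'\|^2=4+4(1-\Gamma)\sigma^2+(u+u')^2+\Gamma|y+y'|^2.$$

Let $D$ be the sum of the displacements of $y$ and $y'$ under $S_j$. The last term increases by at most $4\Gamma\sigma D$, and the term before it decreases by at least $4\Gamma\sigma D$. So $S_j$ satisfies (W), and so does $U_j(\tau)=\lim_k(I+\frac\tau kA_j)^k$. Apply Lemma 2.4 with $4\varepsilon$, and scale $C$ by $\frac14$. $\square$

The odd example has $L$ levels of decreasing size. On each level a vector makes $n$ quarter turns with little loss of length, and each quarter turn starts a new spiral on the next level.

**Proposition 2.6.** *Let $n,L\ge1$ be integers, and put $\theta:=1/(100n)$, $\gamma:=\theta^{16}$ and $\nu:=8\log(1/\theta)$. Suppose that $\sigma\in(0,\frac14]$ and $K$ satisfy*

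$$\sigma^L\ge\theta,\qquad K\ge60\nu\sqrt L/\sigma,\qquad\mu(4\sigma^j)\le\gamma^{2j}\quad(1\le j\le L).$$

*Then, in a finite-dimensional space with a $\mu$-norm, some set $C=-C$ carries a $\theta^{-20}$-chain of odd fields with $J\ge n^L$, $\|p_0\|\le2$ and $\|p_j-p_{j-1}\|\ge\theta^{16}K^{-L}/2$ for all $j$.*

**Proof:** *Step 1: the norm.* Write vectors as $x=(x^0,x^1,\dots,x^L)$. Here $x^0=t\in\mathbb R$, and level $l\ge1$ is $x^l=(x_v)_{v\in\{0,\dots,n\}^l}$, indexed by words of length $l$. The unit vectors are $e$ for $t$ and $e_v$ for $x_v$. For $1\le j,l,m\le L$ put

$$\Gamma_l:=\gamma^{L+l},\qquad w_{j,m}:=1+\sigma^{2j}\frac{L-m}L,\qquad q_j(x):=\max_m\ w_{j,m}\sum_{l=1}^m|x^l|^2,$$

$$q:=\sum_{j=1}^L\gamma^{j-1}q_j,\qquad\|x\|^2:=t^2+\sum_{l=1}^L\Gamma_l|x^l|^2+\max\{\theta^{10}t^2,q(x)\}.$$

With $y:=(x^1,\dots,x^L)$ we have $|y|^2\le q_j\le(1+\sigma^{2j})|y|^2$ and $|y|^2\le q\le\frac32|y|^2$. Hence $|x|^2\le\|x\|^2\le2|x|^2$. Furthermore

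$$\Delta\|\cdot\|^2(z,h)\ge\gamma^{2L}|h|^2,\qquad\Delta\|\cdot\|^2(z,h)\ge\gamma^{j-1}\big(|h|^2-\sigma^{2j}|z|^2\big).$$

The first inequality comes from the quadratic terms. If the outer maximum at $z$ equals $q(z)$, the second follows from (4) for $q_j$. Otherwise $q\ge|y|^2$ gives the lower bound $|h|^2-\theta^{10}|z|^2$, which suffices because $\theta^{10}\le\sigma^{2j}$ and $\Delta\|\cdot\|^2\ge0$.

For $s<4\sigma^L$ we have $\mu(s)\le\gamma^{2L}$. For $s\ge4\sigma^L$, the least $j\ge1$ with $4\sigma^j\le s$ satisfies $\mu(s)\le\gamma^{j-1}$. So $\|\cdot\|$ is a $\mu$-norm.

*Step 2: the set and the fields.* Put $r_l:=\theta^{16}K^{-l}$. Define $C$ by

$$|t|\le1,\qquad|x^l|\le r_l,\qquad|x_u-r_lt|\le r_l,$$

for $1\le l\le L$ and all words $u$ of length $l$ not ending in $0$.

Call a word *active* if all its letters are less than $n$. There is one field $A=A_v$ for each active word $v$. Let $k$ be the length of $v$. Let $v^+$ be $v$ with its last letter increased by one, and let $v0$ be $v$ with $0$ appended. Put $r:=r_k$, $\Gamma:=\Gamma_k$, $\kappa:=4/\theta$ and

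$$a:=x_v/r,\qquad a^+:=x_{v^+}/r,\qquad b:=a^++\theta+\kappa(1-t),$$

$$G=(G_1,G_2):=\max\{a-\theta b,0\}\,\frac{(-b,a)}{\sqrt{a^2+b^2}},\qquad\chi(a):=\theta^2\sinh^2(\nu a).$$

On $C$ we have $|a|\le1$ and $b\ge\theta+(\kappa-1)(1-t)$. So $G$ is supported where $a\ge\theta^2$ and $t\ge\frac23$, and there $-a\le G_1\le0\le G_2\le a$. Define

$$R(x):=r(G_1e_v+G_2e_{v^+})-\Gamma r^2\kappa G_2\,e,$$

$$A(x):=R(x)-R(-x)-\theta x_ve_v-\theta^2a^2(x^k+\Gamma r^2t\,e)+\chi(a)\Big(\operatorname{sgn}(a)\,r_{k+1}e_{v0}-\sum_{l>k}x^l\Big).$$

The last term is omitted if $k=L$. The field is odd and vanishes where $x_v=0$. Since $\chi\le\theta^{-14}$ and $|\chi'|\le2\nu\theta^{-14}$, its norm and its Lipschitz constant are at most $\theta^{-20}$.

To see that $C$ is invariant, it suffices by Nagumo's criterion to check the derivative of each constraint where it holds with equality.

- We always have $t\dot t\le0$.
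- Levels $1,\dots,k-1$ do not move, and each level $l>k$ moves towards a point of the ball of radius $r_l$.
- $|x^k|$ does not increase, since $aG_1+a^+G_2=-(b-a^+)G_2\le0$.
- Let $u$ not end in $0$ and let $x_u=r_l(t-1)$. Then $x_u\le0\le t$, so $\dot x_u\ge0\ge\dot t$. (If $u=v$, then $G=0$.) The opposite constraint follows by oddness.

*Step 3: the flow is nonexpansive.* The function $\|\cdot\|^2$ is the maximum of the quadratic forms

$$B_0(x):=(1+\theta^{10})t^2+\sum_{l\ge1}\Gamma_l|x^l|^2,$$

$$B_{\mathbf m}(x):=t^2+\sum_{l\ge1}\Gamma_l|x^l|^2+\sum_j\gamma^{j-1}w_{j,m_j}\sum_{l=1}^{m_j}|x^l|^2\qquad(\mathbf m\in\{1,\dots,L\}^L).$$

We use the same letters for the associated bilinear forms. A segment in $C$ splits into finitely many pieces on each of which $A$ has a $C^1$ formula, and $DA$ denotes the derivative of that formula. We show that for each of these forms $B$,

$$B(h)=\|h\|^2\quad\text{implies}\quad B(h,DA(x)h)\le0\qquad(x\in C).\tag{5}$$

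Integration along $[x,x']$ with $h=x-x'$ then gives $B(h,A(x)-A(x'))\le0$ for every form that is maximal at $h$. So the squared distance between two trajectories has nonpositive right derivative, as required.

By oddness we may assume $t\ge0$. Put $I_l:=\langle h^l,(DA(x)h)^l\rangle$, which vanishes for $1\le l<k$.

In terms of the polar angle $\varphi\in(0,\pi)$ of $(a,b)$ we have $G=\omega(\varphi)(-b,a)$, where $\omega=\max\{\cos\varphi-\theta\sin\varphi,0\}$ is nonincreasing. If $\zeta_\varphi$ is the angular component of $\zeta\in\mathbb R^2$, then $\langle DG\,\zeta,\zeta\rangle=\omega'\zeta_\varphi^2\le0$. Also $|DG\,\zeta|\le3|\zeta|$. Put

$$\xi:=rh^0,\qquad\zeta:=(h_v,\ h_{v^+}-\kappa\xi),\qquad E:=\kappa\xi\,(DG\,\zeta)_2.$$

Since $E=0$ unless $a\ge\theta^2$,

$$|E|\le\theta^{-7}a^2|\xi|\,(|h^k|+|\xi|).\tag{6}$$

The term $R$ contributes $-\Gamma E$ to $I_0$, and $\langle DG\,\zeta,\zeta\rangle+E\le E$ to $I_k$. Differentiating the other terms gives

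$$I_0/\Gamma\le-E-\theta^2a^2\xi^2+2\theta^2|ah_v\xi|\le-E-\tfrac12\theta^2a^2\xi^2+2\theta^2h_v^2,\tag{7}$$

$$I_k\le E-\theta h_v^2-\theta^2a^2|h^k|^2+2\theta^2|ah_v||h^k|\le E-\tfrac12\theta^2a^2|h^k|^2-\tfrac\theta2h_v^2.\tag{8}$$

Let $F$ be any set of levels greater than $k$, and let $S^2:=\sum_{l\in F}|h^l|^2$. The bracket after $\chi(a)$ has Euclidean norm at most $3r/K$, and $|\chi'|=2\nu\theta\sqrt\chi\cosh(\nu a)$. Therefore

$$\sum_{l\in F}I_l\le-\chi S^2+\frac\sigma{10\sqrt L}\,\theta\sqrt\chi\cosh(\nu a)\,|h_v|S.$$

Using first $\cosh(\nu a)\le\gamma^{-1/2}$ and then $\theta\cosh(\nu a)\le\theta+\sqrt\chi$, we obtain two estimates:

$$\sum_{l\in F}I_l\le-\tfrac12\chi S^2+\frac{\theta^2}{2\gamma}h_v^2\qquad\text{always},\tag{9}$$

$$\sum_{l\in F}I_l\le-\tfrac12\chi S^2+\theta^2h_v^2\qquad\text{if }|h_v|\le\sqrt{6L}\,S/\sigma.\tag{10}$$

By (9) for single levels, $\sum_{l>k}\Gamma_lI_l\le\Gamma\theta^2h_v^2$. Together with (6)–(8), this gives for $\iota\in\{0,\theta^{10}\}$

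$$(1+\iota)I_0+\sum_{l\ge1}\Gamma_lI_l\le\Gamma\Big(\iota|E|-\tfrac12\theta^2a^2(\xi^2+|h^k|^2)+(5\theta^2-\tfrac\theta2)h_v^2\Big)\le0.$$

This proves (5) for $B_0$. For $B_{\mathbf m}$ it remains to show that

$$\sum_{j\in\mathcal J}\gamma^{j-1}w_{j,m_j}\sum_{l=k}^{m_j}I_l\le0,\qquad\text{where }\mathcal J:=\{j:m_j\ge k\}.\tag{11}$$

Let $Y^2:=\sum_{l\ge1}|h^l|^2$. As $B_{\mathbf m}$ is maximal at $h$, we have $\theta^{10}|h^0|^2\le2Y^2$, and $m_j$ attains the maximum in $q_j(h)$. Comparing $m_j$ with $L$, and with $m_j-1$ if $m_j>1$, gives

$$\sum_{l>m_j}|h^l|^2\le\sigma^{2j}\sum_{1\le l\le m_j}|h^l|^2,\qquad\sum_{1\le l<m_j}|h^l|^2\le2L\sigma^{-2j}|h^{m_j}|^2.\tag{12}$$

Hence $Y\le\sqrt{6L}\,\sigma^{-j}|h^{m_j}|$. Since $r\le\theta^{16}/K$ and $\sigma^j\ge\theta$, it follows that $|\xi|\le\theta^{10}|h^{m_j}|$. For $j\in\mathcal J$, (6) now gives

$$|E|\le2\theta^3a^2\sum_{l=k}^{m_j}|h^l|^2.$$

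As $\chi\ge\theta^2a^2$, this is absorbed by the negative terms in (8) and in (9) or (10), taken with $F=\{k+1,\dots,m_j\}$.

If $j-1\in\mathcal J$, we use (9). If $j-1\notin\mathcal J$, then $|h_v|\le\sigma^{j-1}Y$, trivially for $j=1$ and by (12) for $j>1$. In that case (10) applies, or else $F$ is empty. Thus

$$\sum_{l=k}^{m_j}I_l\le\big(-\tfrac\theta2+\epsilon_j\theta^2\big)h_v^2,\qquad\epsilon_j:=\begin{cases}1/\gamma&\text{if }j-1\in\mathcal J,\\1&\text{otherwise.}\end{cases}$$

Now $\sum_{\mathcal J}\gamma^{j-1}\epsilon_j\le2\sum_{\mathcal J}\gamma^{j-1}$ and $1\le w_{j,m}\le2$. So the sum in (11) is at most $(4\theta^2-\frac\theta2)h_v^2\sum_{\mathcal J}\gamma^{j-1}\le0$.

*Step 4: the chain.* Start at $p_0:=e+r_1e_0$, where $0$ is the one-letter word. Run the flows of the $A_v$ one after another, each to its limit, in lexicographic order with prefixes first.

The only zero coordinates that $A_v$ can make nonzero are $x_{v^+}$ and $x_{v0}$. No other field does this for these two words, and both come after $v$. Hence they vanish when stage $v$ begins. We show by induction that $a\ge\frac12$ at that moment and that $t\ge1-\theta^2$ throughout.

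During stage $v$,

$$\dot a=G_1-\theta a-\theta^2a^3,\qquad\dot a^+=G_2-\theta^2a^2a^+.$$

Thus $\frac12e^{-2\tau}\le a\le e^{-\theta\tau}$. As $\|A(x)\|\le\theta^{-15}|a|$, the trajectory converges at the rate required of a $\theta^{-20}$-chain. Its limit has $x_v=0$, and later stages keep $x_v=0$. This is property 3. The stage moves the point by at least $r_L/2$.

It decreases $t$ by at most $\Gamma r^2(\kappa+1)/\theta\le\gamma^k\theta^2$. There are $n^k$ active words of length $k$, so the total decrease is less than $\theta^2$.

Consequently $0\le a^+\le1$, $\ b-a^+\le5\theta$ and $\sqrt{a^2+b^2}\le2$. Integrating over the stage, the equation for $a^+$ gives $\int G_2\le1+\theta\le2$. From $G_2\ge(a^2-2\theta a)/2$ we get $\int a^2\le6$. Since

$$\tfrac12\tfrac d{d\tau}\big(a^2+(a^+)^2\big)\ge-5\theta G_2-2\theta a^2,$$

we conclude that

$$a^+(\infty)^2\ge a(0)^2-44\theta.\tag{13}$$

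For $\tau\le\frac13$ we have $a\ge\frac14$, and so $\chi(a)\ge\theta^{-2}/9$. If $k<L$, it follows that

$$x_{v0}(\infty)=r_{k+1}\big(1-e^{-\int\chi}\big)\ge0.9\,r_{k+1}.\tag{14}$$

Stage $v0$ comes immediately after stage $v$, and the stages between $v$ and $v^+$ leave level $k$ unchanged. By (13) and (14), the stage of an active word with last letter $i$ therefore begins with $a>0$ and $a^2\ge0.81-44\theta i\ge0.37$. This completes the induction. There are at least $n^L$ stages. $\square$

**Theorem 2.7.** *Let $\mu:(0,2]\to(0,1]$ be continuous and strictly increasing. Suppose that, for small $s$, the quotient $\log\mu(s)/\log s$ increases to $\infty$ as $s\downarrow0$, and that $\mu(s)\ge\exp(-s^{-\beta})$ for some $\beta>0$ and all small $s$. Then there are $c,\varepsilon_0>0$, depending only on $\mu$ and $\lambda$, such that for all $\varepsilon\in(0,\varepsilon_0]$ and all nondecreasing $g$ with $g(n)\ge2^n$,*

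$$\Big\lfloor\frac1{40\eta_\mu(128\varepsilon)}\Big\rfloor\le N_W(\eta_\mu,\varepsilon,g)\le\frac5{\eta_\mu(\varepsilon)},$$

$$\frac1c\cdot\frac{\log^2(1/\varepsilon)}{\log(1/\rho)}\le\log N_{\rm odd}(\eta_\mu,\varepsilon,g)\le c\cdot\frac{\log^2(1/\varepsilon)}{\log(1/\rho)},\qquad\text{where }\rho:=\mu^{-1}(\varepsilon).$$

**Proof:** Let $\varepsilon$ be small and put $\ell:=\log(1/\varepsilon)$. The assumptions give

$$\ell/\log(1/\rho)\to\infty,\qquad\varepsilon\le\rho\le\ell^{-1/\beta},\qquad\mu(\rho^j)\le\varepsilon^j\quad(j\ge1).$$

Put $d:=\lceil\ell\rceil$ and $n_j:=\tilde g^{(j)}(0)$. Call a function of $\varepsilon$ *tame* if it is bounded by a fixed number of exponentials applied to $1/\varepsilon$. Since $g(n)\ge2^n$, the number $n_d$ exceeds any given tame function for small $\varepsilon$, uniformly in $g$.

*Upper bounds.* Apply (K) and Theorem 2.2 to $T_\lambda$, with $\alpha$ from (BB). In Theorem 2.2 take $s:=\rho$. Both results give a rate $(f\circ\tilde g)^{(N)}(0)$ with $f$ nondecreasing and $f(m)\le(m+2)^P$ for a tame $P$. Indeed, in (K) we can take $f$ quadratic with tame coefficients, and in Theorem 2.2 a quadratic function with tame coefficients is iterated a tame number of times.

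So $f(m)\le2^m\le\tilde g(m)$ for $m\ge n_d$, and $\tilde g^{(2N+d)}(0)$ is a rate as well. In (K) we have $N=\lceil2/\eta_\mu(\varepsilon)\rceil$. In Theorem 2.2 we have $\eta_\mu(\rho)\ge\varepsilon^3/32$, and hence $\log N=O(\ell^2/\log(1/\rho))$.

*Lower bounds.* For $N_W$ take the example of Theorem 2.5 with $2\varepsilon$ in place of $\varepsilon$. For $N_{\rm odd}$ apply Proposition 2.6 with

$$n:=\lfloor\varepsilon^{-1/40}\rfloor,\qquad\sigma:=\rho/4,\qquad K:=\ell^2/\sigma,\qquad L:=\Big\lfloor\frac{\log(1/\theta)}{\log K}\Big\rfloor.$$

Here $\log K\asymp\log(1/\rho)$, so $L\asymp\ell/\log(1/\rho)$. The hypotheses hold, because

$$\sigma^L\ge K^{-L}\ge\theta,\qquad\nu\sqrt L=O(\ell^{3/2}),\qquad\mu(4\sigma^j)\le\mu(\rho^j)\le\varepsilon^j\le\gamma^{2j}.$$

The steps of the chain have length at least $\theta^{17}/2\ge8\varepsilon$. Keep the first $4N+1$ of them, where $N:=\lfloor(n^L-1)/4\rfloor$, so that $\log N\asymp\ell^2/\log(1/\rho)$. Apply Lemma 2.4 with $4\varepsilon$ and scale by $\frac12$.

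In both cases the number $M$ of Lemma 2.4 is tame. Use the counterfunction $\max\{g(m),M(m+1)\}$, which agrees with $g$ for $m\ge n_d$. We obtain a mapping $T$ of the required kind and a point $x$ with $\|x\|\le1$ such that no number in $[n_d;n_N]$ is $(2\varepsilon,g)$-stable.

To exclude the numbers below $n_d$, consider on Euclidean $\mathbb R^d$ the linear mapping $T'e_j:=(1-1/n_j)e_j$ and the point $x':=d^{-1/2}\sum_{j=1}^de_j$. If $n_{j-1}\le m\le n_j$, then $2g(m)\ge\tilde g(m)\ge n_j$. Between the times $m$ and $\tilde g(m)$, the $j$-th coordinate of the $T'_\lambda$-orbit of $x'$ therefore decreases by at least

$$d^{-1/2}(1-\lambda)(1-e^{-\lambda/2})\ge2\varepsilon.$$

Take $T\times T'$ on the $\ell^2$-sum of the two spaces, start at $(x,x')$, and scale by $\frac12$. By Lemma 2.3 the space has modulus $\eta_\mu$, and no $m\le n_N$ is $(\varepsilon,g)$-stable. $\square$

**Remark 2.8.** The spaces in this proof do not depend on $g$. By Lemma 2.3, their $\ell^2$-sum over $\varepsilon=2^{-i}\le\varepsilon_0$ is a single renorming of $\ell^2$, with modulus $\eta_\mu$, in which both lower bounds hold for all these $\varepsilon$.

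The lower bounds also apply to rates $(f\circ\tilde g)^{(N)}(0)$ with an arbitrary $f$ independent of $g$. Choosing $g\ge f$ shows that $2N$ is at least the corresponding lower bound in Theorem 2.7.

**Remark 2.9.** For the modulus $(s/2)^p/p$ of $\ell^p$, $p\ge2$, there is no gap between oddness and (W). The linear example above, placed in $\ell^p$ with $x':=d^{-1/p}\sum e_j$, together with (K) gives $N_{\rm odd}\asymp N_W\asymp\varepsilon^{-p}$. For moduli that decay faster than every $\exp(-s^{-\beta})$, we do not know whether the factor $\log\log(1/\varepsilon)$ in the lower bound for odd mappings can be replaced by a more slowly growing function.
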